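# How deep must a transformer be to align tokens? Optimal Transport on the Line and in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Daneshmand (2024) constructed a transformer whose attention weights approach the entropy-regularized optimal transport (OT) plan as depth grows. We ask how much of this depth a different choice of parameters could save. For sorting, almost all of it can be saved: two attention layers with four heads recover the optimal permutation to any accuracy. In the plane, we prove unconditional lower bounds. Approximating the plan for $n$ points and regularization $\lambda$ in the Hilbert metric requires depth $\widetilde\Omega(\min\{n,\log(1/\lambda)\})$, and recovering only the optimal permutation requires depth $\Omega(\log n)$. Both bounds allow polynomial width and head count, exponentially large weights, feedforward layers, positional encodings and engineered prompts. The first rests on a planar configuration in which moving a single point along a segment makes the regularized plan oscillate exponentially many times.

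## 1 Introduction

A growing literature explains transformers by exhibiting algorithms that their layers can execute. Such a construction shows that a certain depth is enough. It leaves open whether that depth is demanded by the task or only by the chosen algorithm.

We study this question for token alignment. Given points $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in the unit ball of $\mathbb R^d$, discrete OT asks for the permutation

$$\sigma=\arg\min_{\sigma'}\sum_i C_{i\sigma'(i)},\qquad C_{ij}=\|x_i-y_j\|^2 .$$

For $d=1$ this is sorting. Daneshmand (2024) showed that two softmax heads perform one step of preconditioned gradient descent on the dual of the regularized problem. The main text of that paper states an error of $O(n^{3/2}e^{1/\lambda}/\sqrt L)$ at depth $L$, in the Hilbert projective metric, and asks for guarantees that use less depth. A lower bound for gradient descent or for Sinkhorn's algorithm would not limit such guarantees, since a transformer may run another method. We therefore bound the architecture itself.

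### 1.1 An oscillating plan

Place one point set on the two coordinate axes, at radii $1,2,4,\dots,2^K$, switching axis at each radius. Place the other set near the diagonals, so that each of its points is almost equally close to two points of the first set.

Small displacements can make the mass exchanged between consecutive rings decrease very rapidly from one ring to the next. The dual variables of each ring then determine those of the next, with negligible feedback. We choose the displacements so that each ring applies the folding map $\tau\mapsto|2\tau-1|$. When one central point moves along a segment, the plan on the outer ring oscillates $2^{\Omega(K)}$ times. A transformer layer of polynomial size can multiply the number of such oscillations only by a polynomial factor.

### 1.2 Contributions

**Contribution (1): A nearly linear lower bound.** At $\lambda=2^{-n}$, a transformer of polynomial size needs $\Omega(n/\log n)$ layers to approximate the planar plan, even with Hilbert error as large as $\lambda^{-1/2}$. At that accuracy, $n\,\mathrm{polylog}\,n$ layers suffice (Theorems 1 and 2).

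**Contribution (2): A lower bound for the alignment alone.** Recovering the optimal permutation in the plane needs $\Omega(\log n)$ layers, even when coordinates have $O(\log^3 n)$ bits (Theorem 3).

**Contribution (3): Sorting at depth two.** On the line, two attention-only layers of width 16 suffice (Theorem 4). Thus $d=2$ is the first dimension in which depth must grow with $n$.

## 2 Background

### 2.1 Entropy regularization

The regularized plan $P_\lambda$ minimizes $\sum_{ij}P_{ij}C_{ij}+\lambda P_{ij}\log P_{ij}$ over doubly stochastic matrices (Cuturi, 2013). It has the form

$$[P_\lambda]_{ij}=e^{(u_i+v_j-C_{ij})/\lambda}.$$

For a positive matrix $A$, we measure the error row by row in the Hilbert projective metric:

$$\mu(A,P_\lambda)=\max_{i,j,j'}\left|\log\frac{A_{ij}}{A_{ij'}}-\log\frac{[P_\lambda]_{ij}}{[P_\lambda]_{ij'}}\right| .$$

If $A$ is a diagonal scaling of $(e^{-C_{ij}/\lambda})$, this equals the Hilbert distance between the column scalings of $A$ and $P_\lambda$. A guarantee of the kind stated by Daneshmand therefore bounds $\mu$.

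The limit of the dual variables as $\lambda\to0$ was described by Cominetti and San Martín (1994). It is closely related to max-balancing (Schneider and Schneider, 1991). Lemma 6 gives the quantitative form of this connection that we need.

### 2.2 Depth and softmax self-attention

Communication arguments give lower bounds for one attention layer (Sanford et al., 2023) and for multilayer decoders (Chen et al., 2024). For multilayer encoders, the standard bounds assume conjectures about circuits or parallel computation (Merrill and Sabharwal, 2023; Sanford et al., 2024). Roy and Karmakar (2026) prove a logarithmic bound for the exact execution of one update rule by linear attention.

The closest method to ours is that of Mulmuley (1999), who derives parallel lower bounds from the number of times an optimum changes along a line of inputs. Mulmuley and Shah (2001) apply it to shortest paths and weighted matching, building on Carstensen (1983). Their model has no exponential function, and their costs are not geometric.

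We use three further ideas from earlier work. Counting the oscillations of an iterated folding map, and approximating ReLU networks by rational functions, follow Telgarsky (2016, 2017). Flow networks that double their number of changes at every stage go back to Zadeh (1973); see also Disser and Skutella (2019). Those networks need exponentially large capacities. Here all masses equal one, and entropy supplies the different scales.

For sorting, Weiss et al. (2021) and Lindner et al. (2023) count smaller elements against a reference token, a device we also use. The compiled comparison uses one-hot values, so its width grows with the alphabet. The same is true of the autoregressive sorter of Awasthi and Gupta (2023).

### 2.3 Prompts and transformers

A prompt is a matrix $Z_0$ with at least $n$ rows. Each entry is a polynomial in the input coordinates, and the polynomial may depend on the position. This covers positional encodings, extra tokens and even the entire cost matrix. It also covers Daneshmand's *engineered prompt*, whose $n$ data rows and one auxiliary row are

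$$(x_i,\;y_i,\;\|x_i\|^2,\;\|y_i\|^2,\;1,1,1,1,\;0,0,0),\qquad(0_{2d+5},\,-1,\,0,0,0). \tag{1}$$

A layer maps $Z$ to $Z''$ by

$$Z'=Z+\sum_h\operatorname{softmax}(ZW_hZ^\top+E_h)\,ZV_h,\qquad Z''=Z'+\operatorname{ReLU}(Z'U+\mathbf 1c^\top)\,U'.$$

The matrices $E_h$ hold position biases or masks, and every row has an unmasked entry. After $L\ge1$ layers, the model forms logits $s=Z_LWZ_L^\top$ and outputs the attention block

$$A_{ij}=\frac{e^{s_{ij}}}{\sum_{k\le n}e^{s_{ik}}},\qquad i,j\le n.$$

Arithmetic is exact. In the lower bounds, the parameters may differ between layers and may depend on $n$ and $\lambda$.

### 2.4 Notations

| Symbol | Meaning |
|---|---|
| $L$ | depth |
| $S\ge2$ | size: a bound on tokens, width, heads, hidden units, depth and the degree of prompt entries |
| $B\ge3$ | a bound on the absolute values of all finite parameters, and of prompt entries on the unit ball |
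| $b$-bit input | all coordinates are multiples of $2^{-b}$ |
| $c_0,C_0$ | positive absolute constants, which may change between statements |

## 3 The Depth Required for OT

The first theorem makes the example of Section 1.1 precise. It concerns OT alone.

> **Theorem 1 (Exponentially many oscillations).** Let $K\ge2$ and $n\ge6K+2$. There are indices $i,j,j'$ and a family of planar inputs, parametrized by $t\in[0,1]$, in which one point moves at constant velocity and all others are fixed, with the following property. At $t=m2^{1-K}$, for $m=0,\dots,2^{K-1}$, the input has $6K+6$ bits and, for every $\lambda>0$,
> $$(-1)^m\log\frac{[P_\lambda]_{ij}}{[P_\lambda]_{ij'}}\;\ge\;\frac{2^{-6K-5}}{\lambda}-8n\log n .$$

A shallow transformer cannot follow these oscillations.

> **Theorem 2 (The regularized plan).** Let $d=2$ and $\lambda=2^{-b}$, with $b$ a positive integer.
>
> (a) If a transformer satisfies $\mu(A,P_\lambda)\le\lambda^{-1/2}$ on all $b$-bit inputs with $n$ points, then
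> $$L\;\ge\;c_0\,\frac{\min\{n,b\}}{\log(S\log B)} .$$
> (b) Some transformer with $S,\log B\le\mathrm{poly}(n,b)$ and $L=O(b)+n\,\mathrm{polylog}(nb)$ satisfies $\mu(A,P_\lambda)\le8n\log n$ on all these inputs.

For $b=n$ and $S,\log B$ polynomial in $n$, the least depth that achieves error $\lambda^{-1/2}$ is therefore $\widetilde\Theta(n)$. At constant depth, either the size is exponential in $n$ or the weights are doubly exponential.

Part (a) also applies to a single model that serves every $n$, by taking $n=b$. In particular, Daneshmand's architecture with any weights of size $\mathrm{poly}(1/\lambda)$ needs depth $\Omega(\log(1/\lambda)/\log\log(1/\lambda))$.

The proof uses little of the Hilbert metric. The two entries it compares are the second and third largest in their row of $P_\lambda$. The same bound therefore holds for any model that puts these two candidates in the right order with a logit margin of one.

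One may ask only for the best candidate. Say that a model *recovers* $\sigma$ if $A_{i\sigma(i)}\ge2/3$ for every $i$.

> **Theorem 3 (The permutation in the plane).** There is $b=O(\log^3n)$ such that any transformer that recovers $\sigma$ on all planar $b$-bit inputs with $n$ points and a unique optimum has
> $$L\;\ge\;c_0\,\frac{\log^2n}{\log(S\log B)} .$$
> The same bound holds if $A$ is entrywise within $1/4$ of $P_\lambda$ on these inputs, for some $\lambda\le4^{-b}/(12n\log n)$.

Theorem 3 fails on the line, where uniqueness means that the $x_i$ are distinct and the $y_j$ are distinct.

> **Theorem 4 (The permutation on the line).** Let $d=1$ and $0<\varepsilon<1/2$, and append five zero columns to the prompt (1). There are attention-only transformers of depth two with $A_{i\sigma(i)}\ge1-\varepsilon$ for every $i$, on every $b$-bit input with a unique optimum, in each of the following regimes.
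>
> (a) There are four heads per layer, $\log B=O(2^b(b+\log\frac1\varepsilon))$, and the parameters serve all lengths.
>
> (b) There are $\mathrm{poly}(n,b)$ heads, $\log B=O(n+b+\log\frac1\varepsilon)$, and the parameters serve all lengths up to $n$.

Part (a) implements the comparison $x_j\le x_i$ with a score of rank one, at the price of large weights. Its heads can also be spread over four layers of two heads each. Part (b) stays within the resources for which Theorem 3 gives $\Omega(\log n)$. It therefore separates the line from the plane for the same task and precision.

## 4 Discussions

Sorting is a convenient test of OT in transformers, but it does not reveal the need for depth. That need appears in the plane, and polynomial increases in width, heads or prompt length do not remove it. Three questions remain.

*Moderate Regularization.* Theorem 2(a) is informative only when $1/\lambda$ is superpolynomial in the size. Its matching upper bound concerns $\lambda=2^{-\Theta(n)}$ and errors between $8n\log n$ and $\lambda^{-1/2}$. We do not determine the optimal depth at constant error or at fixed $\lambda$.

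*Permutations.* The method of Theorem 2(b) also recovers $\sigma$, so the optimal depth in Theorem 3 lies between $\Omega(\log n)$ and $\widetilde O(n)$ at polynomial size. A polynomial lower bound would follow from a segment of inputs with $2^{n^{\Omega(1)}}$ optimal permutations.

*Digit Prompts.* Our lower bounds use the fact that coordinates enter as real numbers, as embeddings do. They say nothing about prompts that list binary digits. This is why they avoid the circuit barrier identified by Chen et al. (2024).

## References

- P. Awasthi and A. Gupta. Improving length-generalization in transformers via task hinting. arXiv:2310.00726, 2023.
- P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.
- L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
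- R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.*, 1994.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
- H. Daneshmand. Provable optimal transport with transformers. arXiv:2410.19931, 2024.
- Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Trans. Algorithms*, 2019.
- J. Edmonds and R. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM*, 1972.
- K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019.
- D. Lindner et al. Tracr: compiled transformers as a laboratory for interpretability. arXiv:2301.05062, 2023.
- W. Merrill and A. Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. *TACL*, 2023.
- K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM J. Comput.*, 1999.
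- K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.*, 2001.
- K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- D. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- A. Roy and S. Karmakar. Executing causal structure learning with linear-attention transformers. arXiv:2610.10395, 2026.
- C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. arXiv:2306.02896, 2023.
- C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268, 2024.
- H. Schneider and M. Schneider. Max-balancing weighted directed graphs and matrix scaling. *Math. Oper. Res.*, 1991.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- M. Telgarsky. Neural networks and rational functions. *ICML*, 2017.
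- L. Valiant. Universality considerations in VLSI circuits. *IEEE Trans. Comput.*, 1981.
- G. Weiss, Y. Goldberg and E. Yahav. Thinking like transformers. *ICML*, 2021.
- N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Program.*, 1973.

# Appendix

## A Transformers along a Segment

**Lemma 5.** *Let the input depend affinely on $t\in[0,1]$. Every logit difference $s_{ij}-s_{ij'}$ is uniformly within $1/2$ of a rational function of $t$ that has no pole in $[0,1]$ and has degree at most $(S\log B)^{C_0L}$.*

**Magnitudes.** Attention takes convex combinations, so all states are bounded by $(SB)^{O(L)}$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence some $\Lambda=(SB)^{O(L)}$, with $\Lambda\ge SB$, has the following properties within entrywise distance one of the true states. All scores, values and preactivations are bounded by $\Lambda$. Each of the $2L$ sublayers, and the final logit map, is $\Lambda$-Lipschitz in the maximum norm.

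**Rational substitutes.** Newman (1964) proved that, for $r\ge5$, some rational function of degree at most $r+1$ is within $3e^{-\sqrt r}$ of $|u|$ on $[-1,1]$. Let $Q\ge3+\log\Lambda$. By rescaling, there is a rational $\rho$ of degree $O(Q^2)$ within $e^{-3Q}$ of ReLU for $|u|\le2\Lambda+Q$. We use $\rho$ in place of ReLU.

Write
$$\operatorname{clip}(u)=-Q+\operatorname{ReLU}(u+Q)-\operatorname{ReLU}(u-Q).$$
Replace ReLU by $\rho$ here, and compose with a Taylor polynomial of $\exp$ of degree $O(Q)$. This gives a rational $F$ of degree $O(Q^3)$ with
$$|F(u)-e^{\operatorname{clip}(u)}|\le e^{-Q}\qquad(|u|\le2\Lambda).$$

For a row of unmasked scores $(a_k)$, the softmax weight of $j$ is $1/\sum_ke^{a_k-a_j}$. Clipping the exponents changes it by at most $Se^{-Q}$. Indeed, if some exponent exceeds $Q$, both weights are at most $e^{-Q}$. Otherwise both denominators are at least one and differ by at most $Se^{-Q}$.

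The clipped denominator is at least one, so $\sum_kF(a_k-a_j)\ge1/2$. The reciprocal of this sum is thus within $3Se^{-Q}$ of the softmax weight, and we use it in place of that weight.

Each substituted sublayer errs by at most $3S^3\Lambda e^{-Q}$, and each later map amplifies the error by at most $\Lambda$. For a sufficiently large $Q=O(L\log\Lambda)$, induction shows that all states stay within distance one of the true states and all logits within $1/4$. This $Q$ is polynomial in $S\log B$.

**Degrees.** Say that a family of rational functions has degree $D$ if it can be written over a common denominator with all polynomials of degree at most $D$. Then:

- adjoining affine combinations preserves $D$;
- adjoining pairwise products gives degree $2D$;
- adjoining the images of $M$ members under univariate rational maps of degree $r$ gives degree $(Mr+1)D$.

The prompt has degree at most $S$. Each layer consists of a constant number of these steps, with $M\le S^4$ and $r=O(Q^3)$. The lemma follows. ∎

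## B Proof of Theorem 1

**Challenge.** The plan has no closed form, and the entries we compare are extremely small. We first give a certificate that determines every entry on a logarithmic scale. We then construct points whose certificate folds.

### B.1 Balanced costs

Call a matrix $R_{ij}=C_{ij}-u_i-v_j$ *balanced* if $R\ge0$, $R_{ii}=0$, and every pair $(i,j)$ with $i\ne j$ lies on a directed cycle on $\{1,\dots,n\}$ whose entries are all at most $R_{ij}$. It suffices to exhibit a closed walk, since one can then extract a simple cycle through $(i,j)$.

**Lemma 6.** *If $R$ is balanced, then $\big|\log[P_\lambda]_{ij}+R_{ij}/\lambda\big|\le4n\log n$ for all $i,j$ and all $\lambda>0$.*

*Proof.* Let $\Pi^{kl}$ be the permutation matrix of a cycle chosen for $(k,l)$, fixing all other indices. The matrix
$$P'=\frac{I+\sum_{k\ne l}e^{-R_{kl}/\lambda}\,\Pi^{kl}}{1+\sum_{k\ne l}e^{-R_{kl}/\lambda}}$$
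is doubly stochastic, and its denominator lies in $[1,n^2]$. Entry $(i,j)$ of the numerator is a sum of at most $n^2$ terms, the largest of which is $e^{-R_{ij}/\lambda}$. Hence
$$|\log P'_{ij}+R_{ij}/\lambda|\le2\log n.$$

Write $\log[P_\lambda]_{ij}=-R_{ij}/\lambda+\alpha_i-\beta_j$, and sort the $2n$ numbers $\alpha_i,\beta_j$. Suppose that two consecutive numbers differ by more than $2\log n$. Let $I$ and $J$ index the $\alpha_i$ and the $\beta_j$ above this gap.

Then $P_\lambda>P'$ entrywise on $I\times J^c$, and $P_\lambda<P'$ on $I^c\times J$. At least one of these blocks is nonempty. But in every doubly stochastic matrix, the mass of $I\times J^c$ minus the mass of $I^c\times J$ equals $|I|-|J|$. This is a contradiction, so $|\alpha_i-\beta_j|\le(2n-1)\cdot2\log n$. ∎

### B.2 A folding network

The network has vertices $p_k,q_k$ for $0\le k\le K$. We give each arc $e:g\to h$ a cost $c_e$ and each vertex a potential $\pi$. The reduced cost is $r_e=c_e+\pi(g)-\pi(h)$.

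Level 0 consists of one arc $p_0\to q_0$ of cost $1-2t$, and $n-6K-1$ parallel arcs $q_0\to p_0$ of cost 1. Set $\pi(p_0)=t$ and $\pi(q_0)=0$. All these arcs have $r_e=1-t$.

For $k\ge1$, put
$$\theta_k=2\cdot4^{-k},\qquad\Delta_k=\pi(p_{k-1})-\pi(q_{k-1})-\theta_k,\qquad\Delta_k^\pm=\max\{\pm\Delta_k,0\},$$
and define
$$\pi(p_k)=\pi(q_{k-1})+\Delta_k^+/2,\qquad\pi(q_k)=\pi(q_{k-1})-\Delta_k^-/2 .$$
Level $k$ has six arcs, so there are $n$ arcs in total.

| Arc | $c_e-(2k+1)$ | $r_e-(2k+1)$ |
|---|---|---|
| $p_k\to p_{k-1}$ | $\theta_k$ | $\Delta_k^+/2-\Delta_k$ |
| $p_k\to q_{k-1}$ | $0$ | $\Delta_k^+/2$ |
| $q_{k-1}\to p_k$ | $0$ | $-\Delta_k^+/2$ |
| $p_{k-1}\to q_k$ | $-\theta_k$ | $\Delta_k^-/2+\Delta_k$ |
| $q_{k-1}\to q_k$ | $0$ | $\Delta_k^-/2$ |
| $q_k\to q_{k-1}$ | $0$ | $-\Delta_k^-/2$ |

Let $\tau_k=4^k(\pi(p_k)-\pi(q_k))$. The definitions give
$$\tau_0=t,\qquad\Delta_k=\theta_k(2\tau_{k-1}-1),\qquad\tau_k=|2\tau_{k-1}-1| . \tag{2}$$
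Thus $\tau_k\in[0,1]$ and $|\Delta_k|\le\theta_k$. It follows that $|\pi|\le1$, and that reduced costs at level $k$ lie in $[2k,2k+2]$.

**Every arc $e$ lies on a cycle of reduced costs at most $r_e$.** This is clear at level 0. By induction, the levels below $k$ form a strongly connected graph, and their reduced costs are at most $2k$. The table shows that at $p_k$, and also at $q_k$, the cheapest incoming and cheapest outgoing arcs of level $k$ have equal reduced cost. Given an arc of level $k$, pair it with the cheapest level-$k$ arc in the opposite direction at its endpoint $p_k$ or $q_k$. Close the cycle through the lower levels.

### B.3 Placing the network in the plane

Identify $p_k$ with the site $(2^k,0)$ for even $k$ and $(0,2^k)$ for odd $k$, and let $q_k=-p_k$. For arcs of level 0, let $w_e=0$. For an arc of level $k\ge1$, let $w_e$ be the point $2^{k-1}(\pm\frac32,\pm\frac32)$ in the quadrant spanned by its endpoints.

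The two endpoints of $e$ are equidistant from $w_e$, and every other site is farther by at least $3/4$ in squared distance. This is immediate at level 0. For the other levels, by reflection and dilation it suffices to compare $(\frac32,\frac32)$ with the sites $(\pm4^a,0)$ and $(0,\pm2\cdot4^a)$, $a\in\mathbb Z$. The squared distance to $(1,0)$ and to $(0,2)$ is $\frac94+\frac14$. To any other site it is at least $\frac94+1$.

Let $\kappa=4^{-K-2}$. For each arc $e:g\to h$, create the pair
$$y_e=g,\qquad x_e=w_e-\frac{\kappa c_e}{2\langle h,h-g\rangle}\,h .$$
Then $\|x_e-h\|^2-\|x_e-g\|^2=\kappa c_e$ and $\|x_e-w_e\|\le\kappa|c_e|/2$. Only the point belonging to $p_0\to q_0$ depends on $t$.

Define
$$R_{ef}=C_{ef}-C_{ee}+\kappa\big(\pi(y_e)-\pi(y_f)\big).$$
There are three cases.

1. If $y_f$ is the tail of $e$, then $R_{ef}=0$.
2. If $y_f$ is the head of $e$, then $R_{ef}=\kappa r_e\in[0,\kappa(2K+2)]$.
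3. Otherwise, since $|c_e|\le2K+2\le2^{K+1}$ and sites are at most $2^{K+1}$ apart,
$$R_{ef}\ge\tfrac34-\kappa4^{K+1}-2\kappa\ge\kappa(2K+2)+\tfrac14 .$$

The matrix $R$ is balanced. In case 1, use the cycle $e,f,e$. In case 2, let $e,e_2,\dots,e_a$ be the cycle of arcs from B.2, and use the closed walk $e,f,e_2,\dots,e_a,e$. Its step from $f$ to $e_2$ costs zero, because these arcs have the same tail. In case 3, strong connectivity gives a walk from $f$ back to $e$ that uses only cases 1 and 2.

### B.4 Conclusion

Scale all points by $2^{-K-1}$. They now lie in the unit disc, and $R$ is multiplied by $4^{-K-1}$. Let $i$, $j$ and $j'$ be the arcs $q_K\to q_{K-1}$, $q_{K-1}\to q_K$ and $p_{K-1}\to q_K$. The table and (2) give
$$R_{j'i}-R_{ji}=4^{-K-1}\kappa\Delta_K=2^{-6K-5}(2\tau_{K-1}-1).$$
At $t=m2^{1-K}$, induction on (2) shows that $\tau_{K-1}$ is 1 for even $m$ and 0 for odd $m$. Apply Lemma 6 to the two entries. Then exchange the two point sets, which transposes $P_\lambda$. This yields the stated inequality.

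At these values of $t$, the factors $\kappa$, $c_e$, $h/(2\langle h,h-g\rangle)$ and the final scaling use at most $2K+4$, $2K$, $K+1$ and $K+1$ binary places. The input therefore has $6K+6$ bits. ∎

## C Proof of Theorem 2

**Lower bound.** If $\min\{n,b\}<72$ or $b<8\log_2n$, the claim holds for small $c_0$, since $L\ge1$ and $S\ge n$. Otherwise apply Theorem 1 with $K=\lfloor\min\{n,b\}/24\rfloor-1$. Then $6K+6\le b/4$ and $8n\log n\le2^{b/2}$. At $t=m2^{1-K}$, the hypothesis gives
$$(-1)^m(s_{ij}-s_{ij'})\ge2^{3b/4}-2\cdot2^{b/2}\ge1 .$$
The rational function of Lemma 5 thus has at least $2^{K-1}$ zeros and is not identically zero. Hence $(S\log B)^{C_0L}\ge2^{K-1}$, which proves (a).

For the ranking statement in Section 3, note that $i$ is the only arc leaving $q_K$ and that $j,j'$ are the only arcs entering it. With this choice of $K$, the three cases of B.3 and Lemma 6 show that the diagonal entry is the largest in row $i$, and that entries $j,j'$ come next.

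**Computing balanced costs.** Find an optimal permutation by $n$ shortest augmenting paths (Edmonds and Karp, 1972), and relabel the columns to make it the identity. Then $R_{ij}=C_{ij}-C_{ii}$ has no negative cycle. Now run the contraction method of Schneider and Schneider (1991), starting from singleton clusters:

1. Compute the minimum cycle mean $\gamma$ of the graph of arcs between distinct clusters.
2. Use shortest distances for the costs $R-\gamma$ as cluster potentials. After this change, every arc between clusters costs at least $\gamma$.
3. Merge each strongly connected component of the arcs of cost exactly $\gamma$.

There are at most $n-1$ rounds, and $\gamma$ is nonnegative and nondecreasing. An arc that becomes internal in a given round costs at least that round's $\gamma$ and never changes again. Its new cluster is strongly connected by arcs of cost at most $\gamma$. The final $R$ is therefore balanced.

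If the costs are first multiplied by $4^b(n!)^n$, all numbers remain integers of $\mathrm{poly}(n,b)$ bits. Shortest paths, cycle means and strong components reduce to min-plus matrix powers. Each augmentation and each round thus has a Boolean circuit of polynomial size and depth $\mathrm{polylog}(nb)$.

**Running the circuit.** Give token $i$ its pair $(x_i,y_i)$, a one-hot position and zero columns. One ReLU layer moves the pair into slots reserved for position $i$. One uniform head then copies all slots to every token.

For multiples $z,\theta$ of $2^{-b}$,
$$\mathbf 1\{z\ge\theta\}=2^b\big(\operatorname{ReLU}(z-\theta+2^{-b})-\operatorname{ReLU}(z-\theta)\big),$$
so $O(b)$ layers extract all digits. Each Boolean gate takes one ReLU unit and one fresh column. Finally, token $i$ uses its position to select row $i$ of $R$, in the original column order. Pairing this row with the one-hot position of token $j$ gives $s_{ij}=-R_{ij}/\lambda$. Lemma 6 yields $\mu(A,P_\lambda)\le8n\log n$. ∎

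## D Proof of Theorem 3

**Preliminaries.** We use three published results.

- *Gajjar and Radhakrishnan (2019).* For all large $\nu$, there is a planar directed acyclic graph on $\nu$ vertices, with a source, a sink and arc costs $a_e+b_et$, whose shortest-path cost has $\nu^{\Omega(\log\nu)}$ linear pieces as a function of $t$. The coefficients are integers of $O(\log^3\nu)$ bits.
- *Valiant (1981).* A planar graph with $\nu$ vertices and maximum degree at most four has a subdivision that is a subgraph of a rectangular grid with $O(\nu^2)$ points.
- *Mulmuley, Vazirani and Vazirani (1987).* Give the elements of an $E$-element set independent uniform weights in $\{1,\dots,2E\}$. Any fixed nonempty family of subsets has a unique lightest member with probability at least $1/2$.

We may assume that $n$ is large. Take $\nu=\lfloor c_0\sqrt n\rfloor$ with $c_0$ small.

**A flow problem on the grid.** The breakpoints of the shortest-path cost are ratios of integers with $O(\log^3n)$ bits. After rescaling $t$ and the costs, we can choose an integer value of $t$ in the interior of each piece, with all numbers still integers of $O(\log^3n)$ bits. Paths that are optimal at different chosen values have different slopes.

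Replace each vertex by a directed cycle of zero cost and length at least three, attaching its incident arcs to distinct nodes in their planar order. Choose the source and sink on the corresponding cycles. The new graph is planar with maximum degree three. Draw it on the grid, and put the cost of each arc on its first segment. The result has $E<n$ arcs.

A $0/1$ flow of value one projects to a single path of the same cost in the original acyclic graph. Conversely, every such path lifts to a flow.

Multiply the costs by $2E^2+1$ and add random weights as above. For some outcome, the optimal flow is unique at half or more of the chosen values of $t$. We obtain $M=n^{\Omega(\log n)}$ integers $t_1<\dots<t_M$ whose optimal flows are unique and pairwise distinct.

**From flows to assignments.** Choose a power of two $\kappa=2^{-O(\log^3n)}$ such that $\kappa\le1/8$ and $\kappa\sum_e|c_e(t)|\le1/8$ on $[t_1,t_M]$. For each grid arc $e:g\to h$, set
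$$y_e=g,\qquad x_e=\tfrac12(g+h)-\tfrac12\kappa c_e(t)(h-g).$$
Add one pair with $x$ at the source and $y$ at the sink. Pad to $n$ pairs by placing $x=y$ at distinct unused lattice points. All coordinates can be taken to be $O(n)$.

Measure the cost of $x_e$ relative to sending it to $g$. Sending it to $h$ costs $\kappa c_e(t)$, and sending it to any other lattice point costs at least $1/2$. Each of the remaining $x$'s pays at least 1 to leave its own lattice point.

Call an assignment *local* if each $x_e$ goes to an endpoint of $e$ and each remaining $x$ stays. Counting the points at each vertex shows that the sets of arcs sent to their heads by local assignments are exactly the $0/1$ flows of value one. Local assignments cost at most $1/8$, and all others cost at least $3/8$. At each $t_m$, the destination of every $x$ is therefore determined by the optimal flow, with a cost margin of at least $\kappa$.

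**Removing ties.** A lattice point $g$ carries at most four $y$'s. Move them to distinct points $g+a\zeta(1,2)$ with $a\in\{0,1,2,3\}$. Take $\zeta$ to be a power of two of order $\kappa/n^3$, so that the margin is preserved.

The $x$'s sent to $g$ lie within $1/16$ of distinct points of $g+\{0,(\pm\frac12,0),(0,\pm\frac12)\}$. Their inner products with $(1,2)$ are therefore distinct. By the strict rearrangement inequality, the optimal permutation is unique. Scale by a power of two to fit the unit disc. The inputs at $t_1,\dots,t_M$ then have $b=O(\log^3n)$ bits.

**Counting.** The optimal permutations at $t_m$ and $t_{m+1}$ differ. If the model recovers both, some $s_{ij}-s_{ij'}$ is at least $\log2$ at $t_m$ and at most $-\log2$ at $t_{m+1}$. One triple $(i,j,j')$ serves at least $(M-1)/n^3$ values of $m$. Since $\log2>1/2$, Lemma 5 gives
$$(S\log B)^{C_0L}\ge(M-1)/n^3=n^{\Omega(\log n)} .$$

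For the last claim, the transport cost of $P_\lambda$ exceeds the optimum by at most $\lambda n\log n$. Every permutation other than $\sigma$ exceeds it by at least $4^{-b}$. When $P_\lambda$ is written as a convex combination of permutation matrices, $\sigma$ thus has weight at least $11/12$. An entrywise error of $1/4$ leaves $A_{i\sigma(i)}\ge2/3$. ∎

## E Proof of Theorem 4

Let $\delta=2^{-b}$. Let $k_i$ be the rank of $x_i$ among the $x$'s, and let $k'_j$ be the rank of $y_j$ among the $y$'s. Then $\sigma(i)=j$ exactly when $k_i=k'_j$. Let $N$ bound the length, with $N=2^{b+1}+1$ in part (a). It suffices to make the correct logit exceed the others in its row by $\log(N/\varepsilon)$.

**Summing heads.** In the prompt (1), column 5 is the indicator $\chi$ of the data rows. Column 5 minus column 8 is the indicator $\omega$ of the auxiliary row. Let $a(i,j)$ be bilinear in columns that vanish on the auxiliary row, and put $\Sigma_i=\sum_{j\le n}e^{a(i,j)}$.

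Consider the head with score $a(i,j)-\Gamma(\chi_i+2\omega_i)\chi_j$ and value $e^\Gamma\chi_j$. It writes $\Sigma_i/(1+e^{-\Gamma}\Sigma_i)$ on data row $i$, and at most $ne^{-\Gamma}$ on the auxiliary row. It is therefore within $e^{-\Gamma}(n+\max_i\Sigma_i^2)$ of an *ideal* head that writes $\Sigma_i$ and 0.

Below we use ideal heads and obtain a logit gap of $1+\log(N/\varepsilon)$. We then replace them by real heads, in the second layer first and in the first layer afterwards. At each replacement, the remaining computation has a local Lipschitz constant polynomial in its size, weights and ideal states. Taking $\Gamma$ to be a constant multiple of the logarithm of these quantities loses at most 1 of the gap in total, and gives the stated bounds on $B$.

**Part (a).** Four summing heads in the first layer write $ne^{\pm Tx_i}$ and $ne^{\pm Ty_i}$. The second layer can then form the rank-one score
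$$a(i,j)=-e^{-T\delta/2}\,(ne^{-Tx_i})(ne^{Tx_j})=-n^2e^{T(x_j-x_i-\delta/2)} .$$
If $x_j\le x_i$, then $0\le1-e^{a(i,j)}\le n^2e^{-T\delta/2}$. If $x_j\ge x_i+\delta$, then $e^{a(i,j)}\le e^{-T\delta/2}$. Hence $|\Sigma_i-k_i|\le N^3e^{-T\delta/2}$.

Use two ordinary heads with value $\chi_j$ and scores $a(i,j)$ and $a(i,j)-\chi_i\chi_j\log2$. Up to the same error, they write
$$f_i=\frac{k_i}{k_i+1},\qquad g_i=\frac{k_i}{k_i+2}.$$
Two more heads write the corresponding $f'_j,g'_j$ for the $y$'s. Since $f_ig_i=2g_i-f_i$, the expression
$$-(f_i-f'_j)(g_i-g'_j)=f_ig'_j+g_if'_j-(2g_i-f_i)\chi_j-\chi_i(2g'_j-f'_j)$$
is a bilinear score on data rows. It is zero when $k_i=k'_j$ and at most $-(N+2)^{-4}$ otherwise.

Multiply this score by $(N+2)^4(2+\log(N/\varepsilon))$ to obtain the logits. For a sufficiently large $T=O(2^b(b+\log\frac1\varepsilon))$, the error in $\Sigma_i$ moves each logit by at most $1/2$.

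**Part (b).** Take parameters $M\ge1$ and $0<\eta<1$. Let $\mathcal R$ be the set of numbers $e^{h\eta}$, $h\in\mathbb Z$, that lie in $[\delta/2,4]$, so that $|\mathcal R|=O(b/\eta)$. Define
$$I=\int_{-\log2}^{\log2}e^{-M(e^z-1)^2}dz\ge\frac{c_0}{\sqrt M},\qquad G(u)=\frac\eta I\sum_{r\in\mathcal R}e^{-M(u/r-1)^2}.$$
Terms with $u/r\notin[\frac12,2]$ are at most $e^{-M/4}$, and this covers all terms when $u\le0$. For $u\in[\delta,2]$, the other terms, multiplied by $\eta$, form a Riemann sum for $I$. Its error is at most $2\eta$, because the integrand is unimodal and bounded by one. Thus, on $[-2,0]\cup[\delta,2]$,
$$|G(u)-\mathbf 1\{u>0\}|=O\big(\sqrt M\,(\eta+be^{-M/4})\big).$$
For suitable $M=O(\log(2Nb))$ and $\eta=\Theta(1/(N\sqrt M))$, this is at most $1/(10N)$.

With $u=x_i-x_j$, each exponent is bilinear in the columns $(\chi,x,x^2)$. Hence $|\mathcal R|$ summing heads write $\hat k_i=\sum_jG(x_i-x_j)$, which is within $1/10$ of $k_i-1$. Another $|\mathcal R|$ heads write the corresponding $\hat k'_j$.

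In the second layer, four summing heads write $ne^{\pm\hat k_i}$ and $ne^{\pm\hat k'_j}$. The score $-2n^2\cosh(\hat k_i-\hat k'_j)$ is now bilinear. Equal ranks beat unequal ranks by at least $2(\cosh0.8-\cosh0.2)>1/2$. Multiplying the score by $2(1+\log(N/\varepsilon))$ gives the required gap. ∎
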